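# Dvoretzky embeddings into $\ell_p$ by Gaussian matrices with dependent rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be an $N\times n$ matrix with jointly Gaussian entries, whose rows are standard Gaussian vectors but may depend on each other. Assume that the covariance matrix of the entries has norm $o(N)$. We prove that $N^{-1/2}G$ asymptotically preserves the Euclidean norm if and only if the empirical law of the coordinates of $Gx$ tends to $N(0,1)$ in quadratic Wasserstein distance, uniformly over unit vectors $x$. For such matrices an almost isometry into $\ell_2^N$ is therefore, after rescaling, an almost isometry into $\ell_1^N$. The covariance assumption cannot be omitted. We also show that a normalized Gaussian Toeplitz matrix embeds $\ell_2^n$ almost isometrically into $\ell_p^N$ exactly when $N\gg n\log n$ if $1\le p\le 2$, and exactly when $N\gg n^{p/2}$ if $2<p<\infty$.

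## 1 Introduction

**Generalities on Gaussian embeddings.** Let $G$ be an $N\times n$ matrix with independent standard Gaussian entries. A multiple of $G$ embeds $\ell_2^n$ almost isometrically into $\ell_p^N$ when $N\gg n$ for $1\le p\le2$, and when $N\gg n^{p/2}$ for $2<p<\infty$. This is the sharp form of Dvoretzky's theorem for $\ell_p$ [11]. Behind the first statement lies a stronger one: the coordinates of $Gx$ look like a Gaussian sample for all unit vectors $x$ at once. We refer to [5, 6] for versions of these facts for other ensembles built from independent vectors.

For dependent rows the Euclidean case is much better understood than the others. Adamczak [1] proved that a normalized random Toeplitz matrix almost preserves the Euclidean norm when $N\gg n\log n$, and general tools for singular values are given in [4, 12]. These arguments use the quadratic structure of the norm. For $\ell_1^N$, the usual net argument applied to a Toeplitz matrix requires $N\gg n^2$.

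The closest results on convolutions use additional randomness or lose logarithmic factors. In [9] an $\ell_1$ estimate is proved for a random set of rows of a Gaussian circulant matrix, acting on vectors whose support has size at most about the square root of its order. In [10] two circulant matrices are combined with random diagonal ones. Spreading estimates for random convolutions of sparse vectors, with logarithmic losses, appear in [16].

We show that for Gaussian matrices with standard rows the Euclidean property considered in [1] already forces the uniform Gaussian behaviour of the coordinates. The only other assumption is a mild bound on the covariance. We also identify one parameter which decides whether these properties hold.

**Notation and the main results.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm between Euclidean spaces and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The letters $C,c$ stand for positive absolute constants which may change from line to line. Dependence on parameters is shown by subscripts.

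A centered Gaussian $N\times n$ matrix can be written as $G=A(g)$, where $A(u)=\sum_{j\le m}u_jA_j$ and $g$ is a standard Gaussian vector in $\mathbb R^m$. We say that $G$ has *standard rows* if each row has the law $N(0,\mathrm{Id}_n)$. For $x\in\mathbb R^n$ define the $N\times m$ matrix $V_x$ by $V_xu=A(u)x$. Then $Gx=V_xg$, and $V_xV_x^T$ is the covariance matrix of $Gx$. With $h$ a standard Gaussian vector in $\mathbb R^n$, set
$$v=\sup_{|u|=1}\|A(u)\|_{HS},\qquad \Lambda_r=\big(\mathbb E\|V_h\|^2_{\ell_2^m\to\ell_r^N}\big)^{1/2},\qquad \Lambda=\Lambda_2 .$$
These numbers depend only on the law of $G$, and $v\le\Lambda$. As in [4], $v^2$ is the norm of the covariance matrix of the entries.

Let $\gamma=N(0,1)$ and $\gamma_p=(\int|t|^pd\gamma)^{1/p}$. For $z\in\mathbb R^N$ let $\mu_z=N^{-1}\sum_i\delta_{z_i}$. With $W_2$ the quadratic Wasserstein distance, put
$$\mathcal W(G)=\sup_{|x|=1}W_2(\mu_{Gx},\gamma),\qquad \mathcal D_p(G)=\sup_{|x|=1}\big|N^{-1/p}\|Gx\|_p-\gamma_p\big| .$$
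Note that $\mathcal D_p(G)\le\mathcal W(G)$ for $1\le p\le2$.

**Theorem 1.1.** *Let $G$ be a Gaussian $N\times n$ matrix with standard rows and let $\theta=\Lambda/\sqrt N$. Then*
$$\mathbb E\,\mathcal W(G)^2\le C(\sqrt\theta+\theta^2) \tag{1}$$
*and*
$$\theta^2\le C\Big(\mathbb E\Big\|\frac1NG^TG-\mathrm{Id}_n\Big\|+\frac v{\sqrt N}\Big). \tag{2}$$
*Consequently, for any sequence of such matrices with $v^2/N\to0$, the following are equivalent:*

*(a) $\mathcal D_2(G)\to0$ in probability;*

*(b) $\Lambda^2/N\to0$;*

*(c) $\mathcal W(G)\to0$ in probability.*

*In that case $\mathcal D_p(G)\to0$ in probability for all $1\le p\le 2$.*

For $p>2$ we obtain a sufficient condition.

**Theorem 1.2.** *Fix $2\le r<p<\infty$. For any sequence of Gaussian matrices with standard rows and $\Lambda_r/N^{1/p}\to0$, we have $\mathbb E\,\mathcal D_p(G)\to0$.*

For independent entries $\Lambda_r=\sqrt n$ for all $r\ge2$, so the classical dimensions are recovered without loss. Call $G$ a *Latin* matrix if each entry is one of the variables $g_1,\dots,g_m$ and no variable occurs twice in a row or in a column. Gaussian Toeplitz and Hankel matrices are Latin, and so is every submatrix of $[g_{ab^{-1}}]$, where $a,b$ run over a finite group.

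**Corollary 1.3.** *Let $G$ be Latin matrices with $N\ge n\to\infty$.*

*(i) If $N/(n\log n)\to\infty$, then $\mathcal W(G)\to0$ and $\mathcal D_p(G)\to0$ in probability for $1\le p\le2$.*

*(ii) If $2<p<\infty$ and $N/n^{p/2}\to\infty$, then $\mathcal D_p(G)\to0$ in probability.*

*For the Toeplitz matrix $T=[g_{i-j}]$ and each fixed $p\in[1,\infty)$, the respective condition is also necessary for $\mathcal D_p(T)\to0$ in probability.*

The two theorems are proved in Sections 2 and 3, and the corollary in Section 4.

**A discussion of optimality.** Matrices with standard rows always satisfy $v^2\le N$. Without the assumption $v^2=o(N)$, condition (a) does not imply (c). Let $n=2^d$ and $N=n^2$, and let $O_1,\dots,O_N$ be the $d$-fold tensor products of
$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
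These orthogonal matrices form an orthogonal basis of the space of $n\times n$ matrices. The matrix $G$ with rows $O_ig$ therefore has standard rows and satisfies $G^TG/N=(|g|^2/n)\mathrm{Id}_n$, so (a) holds. However, $n(n-1)/2$ of the $O_i$ are antisymmetric. For $x=g/|g|$ almost half of the coordinates of $Gx$ vanish. Hence $\|Gx\|_1/N\le 2^{-1/2}+o(1)$ with high probability, whereas $\gamma_1=\sqrt{2/\pi}>2^{-1/2}$.

Theorem 1.1 locates the threshold exactly, but we make no claim that the power of $\theta$ in (1) is optimal.

**Further remarks.** The results above use Gaussianity. Under the moment assumptions of [1] they still give an isomorphic embedding.

**Proposition 1.4.** *Let $T=[X_{i-j}]$ be an $N\times n$ matrix, $n\ge2$, where the $X_i$ are independent and centered, with variance one and $\|X_i\|_{L_q}\le R$ for some $q>2$. Let $\delta\in(0,1)$ and $N\ge C_{q,R,\delta}\,n\log n$. Then with probability at least $1-\delta$,*
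$$c_{q,R,\delta}N|x|\le\|Tx\|_1\le2N|x|\quad\text{for all }x\in\mathbb R^n.$$

The main step in our proofs is the following. Whenever $\Lambda^2\ll N$, and however $x$ is chosen after seeing $G$, the vector $Gx$ is close to the endpoint of a martingale with conditionally Gaussian increments.

Several ingredients come from earlier work. Chaining in the seminorm $\|V_x\|$ is the method of [12]. The use of uniform convexity together with Euclidean seminorms that vary along a chain goes back to Talagrand and Rudelson [18, 20], and was applied to Gaussian matrices by van Handel [22, Section 7]. Chaining in terms of the information carried by a random maximizer appears in [3]. A by-product of our argument, Corollary 2.3, reduces for independent entries to a form of the norm estimate of [13]. Related comparison inequalities for Gaussian chaoses were recently obtained in [7].

## 2 Proof of Theorem 1.1

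The next proposition does not require standard rows. Put $\sigma=\sup_{|x|=1}\|V_x\|_{HS}$, which equals $\sqrt N$ when the rows are standard.

**Proposition 2.1.** *Let $G=A(g)$, let $L\ge1$ be an integer, and let $x=x(g)$ be a random unit vector with finitely many values. There exist a filtration $(\mathcal F_k)_{k=0}^K$ with $\mathcal F_0$ trivial, orthogonal projections $P_1,\dots,P_K$ summing to $\mathrm{Id}_m$, matrices $B_k=B_kP_k$ and random vectors $\xi_k$ with the following properties.*

*The matrices $P_k,B_k$ are $\mathcal F_{k-1}$-measurable. The vector $\xi_k$ is $\mathcal F_k$-measurable and, given $\mathcal F_{k-1}$, is standard Gaussian on the range of $P_k$. Almost surely*
$$\Big\|V_x-\sum_kB_k\Big\|_{HS}^2\le CL\Lambda^2,\qquad \sum_k2^k\|B_k\|^2\le C\Big(\Lambda^2+\frac{\sigma^2}L\Big). \tag{3}$$
*Moreover,*
$$\mathbb E\Big|Gx-\sum_kB_k\xi_k\Big|^2\le C\Big(L\Lambda^2+\frac{\sigma^2}L\Big). \tag{4}$$

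At step $k$ the filtration will reveal $L2^k$ linear functionals of $g$ and about $2^k$ further bits. We first record the effect of such observations. We write $\mathbb E_k$ for $\mathbb E(\cdot\,|\mathcal F_k)$.

**Lemma 2.2.** *Let $\mathcal F_0$ be trivial and $\mathcal F_j=\sigma(\mathcal F_{j-1},P_jg,J_j)$ for $1\le j\le k$. Suppose that the $P_j$ are projections onto mutually orthogonal subspaces, that $P_j$ is $\mathcal F_{j-1}$-measurable with deterministic rank at most $L2^j$, and that the label $J_j$ is a function of $g$ with at most $\exp(C2^j)$ values. Put $R_k=\mathrm{Id}_m-\sum_{j\le k}P_j$.*

*Then, given $\mathcal F_k$, the vector $R_kg$ has density at most $e^{H_k}$ with respect to the standard Gaussian measure on the range of $R_k$, where $H_k\ge0$ is $\mathcal F_k$-measurable and*
$$\mathbb E(H_k-C2^k)_+\le2^{-k}. \tag{5}$$
*Also, every square integrable $\mathcal F_k$-measurable vector $u$ satisfies*
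$$|\mathbb E\langle g,u\rangle|\le C\sqrt{L2^k}\,\mathbb E|u|+2^{-k}\|u\|_{L_2}. \tag{6}$$

*Proof.* The word $J=(J_1,\dots,J_k)$ has at most $\exp(C2^k)$ values. Each $P_j$ is a Borel function of the earlier observations. We may assume that these functions return mutually orthogonal projections of the right ranks for all arguments.

Fix a word $w$ and run the recursion with $w$ in place of $J$. This gives projections $P_j^w,R_k^w$ and observations $a^w=(P_1^wg,\dots,P_k^wg)$. By induction, given $a^w$ the vector $R_k^wg$ is standard Gaussian on the range of $R_k^w$. Moreover, $|g-R_k^wg|^2$ is a chi-square variable with at most $L2^{k+1}$ degrees of freedom.

Let $\pi^w=\mathbb P(J=w\,|\,a^w)$. On the event $\{J=w\}$, the law of $R_kg$ given $\mathcal F_k$ is the above Gaussian law conditioned on a set of measure $\pi^w$. We may thus take $H_k=\log(1/\pi^J)$. Then
$$\mathbb Ee^{H_k}=\sum_w\mathbb E\big(\mathbf 1_{\{J=w\}}/\pi^w\big)\le \exp(C2^k),$$
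which implies (5), since $t_+\le e^t$.

Summing over $w$ also gives $\mathbb E\exp(|g-R_kg|^2/4)\le\exp(CL2^k)$. By Proposition 5.2 from the Appendix, $|\mathbb E_kg|^2\le|g-R_kg|^2+2H_k$. Hence $\mathbb E\exp(|\mathbb E_kg|^2/8)\le\exp(CL2^k)$, and so $\mathbb E(|\mathbb E_kg|^2-CL2^k)_+\le4^{-k}$. Since $\mathbb E\langle g,u\rangle=\mathbb E\langle \mathbb E_kg,u\rangle$, this proves (6). □

*Proof of Proposition 2.1.* **Step 1. The construction.** Apply Proposition 5.1 to the seminorm $z\mapsto\|V_z\|$, and let $\lambda_k$ be the diameter of the cell of $\mathcal A_k$ containing $x$. Then
$$\sum_{k\ge0}2^k\lambda_k^2\le C\Lambda^2 . \tag{7}$$
Start with $\mathcal F_0$ trivial, $R_0=\mathrm{Id}_m$ and $M_0=0$. Once $\mathcal F_k,R_k,M_k$ are defined, put
$$x_k=\mathbb E_kx,\qquad y_k=\mathbb E_k(Gx)-M_k,$$
and define the $m\times n$ matrix $S_k$ by $S_kz=V_z^Ty_k$. The next step has three parts. All choices are made measurably. If a space has too small a dimension for the requested number of singular vectors, we take the whole space.

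(i) Restrict $V_{x_k}$ to the range of $R_k$, and let $P_{k+1}$ project onto the span of its $L2^{k+1}$ leading right singular vectors. Put $R_{k+1}=R_k-P_{k+1}$ and $B_{k+1}=V_{x_k}P_{k+1}$.

(ii) Restrict $S_k$ to the kernel of $E_0+\dots+E_{k-1}$, and let $E_k$ project onto the span of its $2^k$ leading right singular vectors. For $j\le k$ let $b_j$ be the smallest positive multiple of $2^{-j}$ with $b_j\ge|E_jx|$. It has at most $2^j$ values, and $\sum_jb_j^2\le C$.

Consider an ellipsoid in $\mathbb R^d$ whose squared semiaxes sum to $a^2$. For $0<\eta\le1$ it can be covered by $(8/\eta)^d$ balls of radius $\eta a/\sqrt d$, by volume comparison and the arithmetic-geometric mean inequality. So for each $j\le k$ we can cover $S_kE_jB_2^n$, in an $\mathcal F_k$-measurable way, by $2^{(k-j+3)2^j}$ numbered balls of radius $2^{j/2-k}\|S_kE_j\|_{HS}$.

The label $J_{k+1}$ records the cell of $\mathcal A_{k+1}$ containing $x$. For each $j\le k$ it also records $b_j$ and the number of a ball containing $S_kE_jx/b_j$. The binary logarithm of the number of its values is at most
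$$2^{k+1}+\sum_{j\le k}\big(j+(k-j+3)2^j\big)\le C2^k .$$

(iii) Let $\mathcal F_{k+1}=\sigma(\mathcal F_k,P_{k+1}g,J_{k+1})$. Apply Lemma 2.2 and Proposition 5.2 to the law of $P_{k+1}g$ given $\mathcal F_k$. We obtain an $\mathcal F_{k+1}$-measurable vector $\xi_{k+1}$, conditionally standard Gaussian on the range of $P_{k+1}$, with
$$\mathbb E_k|P_{k+1}g-\xi_{k+1}|^2\le2H_k . \tag{8}$$
Put $M_{k+1}=M_k+B_{k+1}\xi_{k+1}$.

We stop at the first $K$ with $R_K=0$, which is deterministic. Then $g$ is $\mathcal F_K$-measurable, so $x_K=x$ and $y_K=Gx-M_K$. The sequences $x_k,M_k,y_k,S_k$ are square integrable martingales, and we write $dx_k=x_k-x_{k-1}$ and so on. Our aim is to bound $Y:=\|y_K\|_{L_2}$.

**Step 2. Proof of (3).** For $j\ge k$, the vector $x_j$ lies in the convex hull of the cell of $\mathcal A_k$ containing $x$. Hence
$$\|V_{x_j-x_k}\|\le\lambda_k\quad(j\ge k),\qquad \|B_k\|\le\lambda_0\le C\Lambda . \tag{9}$$
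Therefore
$$\Big\|V_x-\sum_kB_k\Big\|_{HS}^2=\sum_k\|V_{x-x_{k-1}}P_k\|_{HS}^2\le\sum_kL2^k\lambda_{k-1}^2\le CL\Lambda^2.$$
In particular $\sum_k\|B_k\|_{HS}^2\le2\sigma^2+CL\Lambda^2$. By the choice of $P_k$,
$$\|V_{x_{k-1}}R_k\|\le\min\big(\|B_k\|,\ (L2^k)^{-1/2}\|B_k\|_{HS}\big). \tag{10}$$
Thus $\|B_{k+1}\|\le\lambda_{k-1}+(L2^k)^{-1/2}\|B_k\|_{HS}$. Squaring and summing with weights $2^{k+1}$ gives the second part of (3).

**Step 3. The effect of the labels.** We claim that
$$\sum_{k=0}^{K-2}2^{k/2}\,\mathbb E|S_kdx_{k+2}|\le C\Lambda Y. \tag{11}$$
Write $E_{\le k}=E_0+\dots+E_k$. By (ii), the vector $S_kE_{\le k}x$ lies within
$$\delta_k=\sum_{j\le k}2^{j/2-k}b_j\|S_kE_j\|_{HS}$$
of an $\mathcal F_{k+1}$-measurable vector. Since $\delta_k$ is also $\mathcal F_{k+1}$-measurable, the same holds with $x_{k+1}$ or $x_{k+2}$ in place of $x$. So $|S_kE_{\le k}dx_{k+2}|\le2\delta_k$. Furthermore, $\|S_k(\mathrm{Id}_n-E_{\le k})\|\le2^{-k/2}\|S_kE_k\|_{HS}$.

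Let $s_j^2=\mathbb E\|S_KE_j\|_{HS}^2$. For $j\le k$ we have $S_kE_j=\mathbb E_k(S_KE_j)$, so $\mathbb E\|S_kE_j\|_{HS}^2\le s_j^2$. Consequently
$$2^{k/2}\mathbb E|S_kdx_{k+2}|\le s_k\|dx_{k+2}\|_{L_2}+2\sum_{j\le k}2^{(j-k)/2}s_j\|b_j\|_{L_2}.$$
Now $\|S_K\|_{HS}^2=\mathbb E_h|V_h^Ty_K|^2\le\Lambda^2|y_K|^2$, whence $\sum_js_j^2\le\Lambda^2Y^2$. Also $\sum_k\|dx_k\|_{L_2}^2\le1$ and $\sum_j\|b_j\|_{L_2}^2\le C$. The Cauchy–Schwarz inequality gives (11).

**Step 4. Proof of (4).** Since $\mathbb E\langle y_0,Gx_0\rangle=0$, summation by parts gives
$$\mathbb E\langle y_K,Gx\rangle=\sum_{k=1}^K\mathbb E\langle y_k,G\,dx_k\rangle+\sum_{k=1}^K\mathbb E\langle dy_k,Gx_{k-1}\rangle. \tag{12}$$

The terms of the first sum equal $\mathbb E\langle g,S_kdx_k\rangle$. Set $y_{-1}=0$ and $S_{-1}=0$. By (9),
$$|S_kdx_k|\le|S_{k-2}dx_k|+\lambda_{k-1}|y_k-y_{k-2}|,\qquad\|S_kdx_k\|_{L_2}\le C\Lambda Y.$$
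We have $\sum_k\mathbb E|y_k-y_{k-2}|^2\le2Y^2$. By (6), (7), (11) and the Cauchy–Schwarz inequality, the first sum in (12) is at most $C\sqrt L\,\Lambda Y$.

For the second sum, decompose
$$\mathbb E_k(Gx_{k-1})=V_{x_{k-1}}(g-R_{k-1}g)+dM_k+r_k,$$
where
$$r_k=B_k(P_kg-\xi_k)+V_{x_{k-1}}R_k\,\mathbb E_k(R_kg).$$
The first term of the decomposition is $\mathcal F_{k-1}$-measurable, hence orthogonal to $dy_k$. Using (8), (10) and $|\mathbb E_k(R_kg)|^2\le2H_k$, and then (5) and (9), we get
$$\mathbb E|r_k|^2\le4\,\mathbb E\|B_k\|^2(H_{k-1}+H_k)\le C2^k\mathbb E\|B_k\|^2+C2^{-k}\Lambda^2 .$$
By (3), $\sum_k\mathbb E|r_k|^2\le C(\Lambda^2+\sigma^2/L)$. Since $\sum_k\mathbb E\langle dy_k,dM_k\rangle=\mathbb E\langle y_K,M_K\rangle$, the second sum in (12) is at most
$$\mathbb E\langle y_K,M_K\rangle+C(\Lambda+\sigma/\sqrt L)Y.$$
Altogether,
$$Y^2=\mathbb E\langle y_K,Gx-M_K\rangle\le C\big(\sqrt L\,\Lambda+\sigma/\sqrt L\big)Y,$$
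which is (4). □

Take $L=1$ and let $x$ maximize $|Gx|$ over a finite subset of the sphere. Since $\mathbb E|M_K|^2=\sum_k\mathbb E\|B_k\|_{HS}^2$, we obtain $\mathbb E\|G\|^2\le C(\sigma^2+\Lambda^2)$. We restate this in a form that allows us to move the Gaussian vector from one argument to another.

**Corollary 2.3.** *Let $F$ be a trilinear form on a product of Euclidean spaces, and let $g,h$ be standard Gaussian vectors. Then*
$$\mathbb E\|F(\cdot,h,\cdot)\|^2\le C\,\mathbb E\|F(g,\cdot,\cdot)\|^2+C\sup_{|u|=1}\|F(u,\cdot,\cdot)\|_{HS}^2 .$$

*Proof of (1).* If $\theta\ge1$, use $\mathcal W(G)\le1+\|G\|/\sqrt N$ and the bound just obtained. So let $\theta<1$. By monotone convergence it suffices to bound $\mathbb EW_2(\mu_{Gx},\gamma)^2$ for a random unit vector $x$ with finitely many values. Apply Proposition 2.1 with $L=\lceil1/\theta\rceil$, and let $M=\sum_kB_k\xi_k$. Then
$$\mathbb E|Gx-M|^2\le CN\theta. \tag{13}$$

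We first adjust $M$ so that each coordinate has total conditional variance one. Let $q_{ik}=\sum_{j\le k}|B_j^Te_i|^2$, which is $\mathcal F_{k-1}$-measurable. Then $q_{iK}$ is the squared length of the $i$-th row of $\sum_kB_k$. The rows of $V_x$ have length one, so (3) gives
$$\sum_i|q_{iK}-1|\le C(\sqrt{LN}\,\Lambda+L\Lambda^2)\le CN\sqrt\theta .$$
Multiply the rows of $B_k$ by $\mathcal F_{k-1}$-measurable numbers in $[0,1]$, so that the resulting matrices $B'_k$ have cumulative squared row lengths $q'_{ik}=\min(q_{ik},1)$. Add a last step, with $B'_{K+1}=\mathrm{diag}\big((1-q'_{iK})^{1/2}\big)$ and an independent standard Gaussian vector $\xi_{K+1}\in\mathbb R^N$. Thus $q'_{i,K+1}=1$.

Let $M'_k=\sum_{j\le k}B_j'\xi_j$ and $Z=M'_{K+1}$. Since $(1-a)^2\le1-a^2$ on $[0,1]$,
$$\mathbb E|M-Z|^2\le\mathbb E\sum_i|q_{iK}-1|\le CN\sqrt\theta. \tag{14}$$
By (3) and $\Lambda\ge1$, we also have $\sum_k\|B'_k\|^2\le CN\theta$ almost surely.

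For a polynomial $f$ let $Q_sf(t)=\int f(t+\sqrt s\,u)\,d\gamma(u)$. Backward induction shows that
$$\mathbb E_kf(Z_i)=(Q_{1-q'_{ik}}f)\big((M'_k)_i\big).$$
In particular each $Z_i$ has the law $\gamma$. Given $\mathcal F_{k-1}$, the variable $\mathbb E_k\int f\,d\mu_Z$ is a function of $\xi_k$ with gradient $N^{-1}B_k'^T(\mathbb E_kf'(Z_i))_{i\le N}$. Apply the Gaussian Poincaré inequality and Jensen's inequality to each martingale increment, and sum. This gives
$$\mathrm{Var}\int f\,d\mu_Z\le\frac1{N^2}\mathbb E\sum_k\|B'_k\|^2\sum_if'(Z_i)^2\le C\theta\int (f')^2d\gamma .$$
For the orthonormal Hermite polynomials $\phi_d$, $d\ge1$, we get $\mathbb E(\int\phi_d\,d\mu_Z)^2\le C\theta d$.

We finish with the smoothing argument of [2, 14]. Let $\mu^t$ be the evolution of $\mu_Z$ under the Ornstein–Uhlenbeck semigroup for time $t$. Its density with respect to $\gamma$ is $1+\sum_{d\ge1}e^{-dt}(\int\phi_d\,d\mu_Z)\phi_d$. By Proposition 5.3,
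$$\mathbb EW_2(\mu^t,\gamma)^2\le C\theta\sum_{d\ge1}e^{-2dt}\le C\theta/t .$$
The natural coupling gives $\mathbb EW_2(\mu_Z,\mu^t)^2\le2(1-e^{-t})\le2t$. With $t=\sqrt\theta$ we obtain $\mathbb EW_2(\mu_Z,\gamma)^2\le C\sqrt\theta$. As $W_2(\mu_z,\mu_{z'})\le|z-z'|/\sqrt N$, inequality (1) now follows from (13) and (14). □

*Proof of (2).* Put $D=(\mathbb E\|G^TG-N\,\mathrm{Id}_n\|^2)^{1/2}$ and $\rho^2=\|\mathbb EGG^T\|$. By Proposition 5.4(b) it suffices to prove $\Lambda^2\le C(D+v\sqrt N)$.

We first bound $\rho$. Write the $i$-th row of $G$ as $U_i^Tg$. Then $U_i^TU_i=\mathrm{Id}_n$ and $\|\sum_iU_iU_i^T\|=v^2\le N$. Let $y$ be a unit eigenvector of $\mathbb EGG^T$ with eigenvalue $\rho^2$. Write $z=G^Ty=Bg$, so that $\|B\|_{HS}=\rho$. Since $(Gz)_i=\langle g,U_iBg\rangle$, Wick's formula gives
$$\mathbb E|Gz|^2=|\mathbb EGz|^2+\sum_i\|U_iB\|_{HS}^2+\sum_i\mathrm{tr}\big((BU_i)^2\big).$$
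The first two terms equal $\rho^4$ and $N\mathbb E|z|^2$. The third is at least $-\sum_i\|BU_i\|^2_{HS}\ge-v^2\rho^2$. Thus
$$\rho^4-v^2\rho^2\le\mathbb E\langle z,(G^TG-N\,\mathrm{Id}_n)z\rangle\le D(\mathbb E|z|^4)^{1/2}\le\sqrt3D\rho^2,$$
that is,
$$\rho^2\le v^2+\sqrt3D. \tag{15}$$

Next consider the four-linear form
$$\Psi(u,u',x,x')=\langle A(u)x,A(u')x'\rangle+\langle A(u)x',A(u')x\rangle .$$
Let $g,g',h,h'$ be independent standard Gaussian vectors. For a random bilinear form $F$ write $[F]=(\mathbb E\|F\|^2)^{1/2}$. The matrix of $\Psi(g,g',\cdot,\cdot)$ is $G_+^TG_+-G_-^TG_-$, where $G_\pm=A((g\pm g')/\sqrt2)$. Hence $[\Psi(g,g',\cdot,\cdot)]\le2D$.

For unit $u'$ we have $\|\Psi(g,u',\cdot,\cdot)\|_{HS}\le2v\|G\|$. Corollary 2.3, applied conditionally on $g$, gives
$$[\Psi(g,\cdot,\cdot,h')]\le C\big(D+v\sqrt{N+D}\big).$$
For unit $u$, the form
$$(u',x)\mapsto\Psi(u,u',x,h')=\langle A(u)x,V_{h'}u'\rangle+\langle V_{h'}u,A(u')x\rangle$$
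has Hilbert–Schmidt norm at most $(v+\rho)\|V_{h'}\|$. A second application of Corollary 2.3, conditionally on $h'$, gives
$$[\Psi(\cdot,\cdot,h,h')]\le C\big(D+v\sqrt{N+D}+(v+\rho)\Lambda\big).$$
The matrix of the last form is $V_h^TV_{h'}+V_{h'}^TV_h$, which is the derivative of $V_h^TV_h$ in the direction $h'$. Also $\|\mathbb EV_h^TV_h\|=v^2$. By Proposition 5.4(c),
$$\Lambda^2=\mathbb E\|V_h^TV_h\|\le v^2+C\big(D+v\sqrt{N+D}+(v+\rho)\Lambda\big).$$
Solving this quadratic inequality, and using (15) and $v\le\sqrt N$, we obtain $\Lambda^2\le C(D+v\sqrt N)$. □

*Conclusion of the proof of Theorem 1.1.* Under (a), $\|G^TG/N-\mathrm{Id}_n\|\to0$ in probability, and hence in mean by Proposition 5.4(b). So (2) gives (b). By (1), (b) implies (c). The remaining assertions follow from $\mathcal D_p\le\mathcal W$ for $1\le p\le2$. □

## 3 Proof of Theorem 1.2

Since $\Lambda_r\ge1$, the hypothesis forces $N\to\infty$. Theorem 1.1 will handle the bulk of the coordinates, so a rough estimate of the largest ones is enough.

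Let $\|w\|_{(s)}$ be the Euclidean norm of the $s$ largest coordinates of $w$ in absolute value, and let $\Theta_s(G)=\sup_{|x|=1}\|Gx\|_{(s)}$. We claim that for $N\ge3$ and $1\le s\le N$,
$$s^{-1/2}\,\mathbb E\Theta_s(G)\le C\big(\log^2N+s^{-1/r}\log(2s)\,\Lambda_r\big). \tag{16}$$

Let $\nu(z)=\sup_{|u|=1}\|V_zu\|_{(s)}$ and $a=s^{1/2-1/r}\Lambda_r$, so that $\mathbb E\nu(h)^2\le a^2$. Choose a set $\mathcal Y$ of at most $(5N)^s$ unit vectors, each with at most $s$ nonzero coordinates, such that $\|w\|_{(s)}\le2\max_{y\in\mathcal Y}\langle y,w\rangle$ for all $w$. For $y\in\mathcal Y$,
$$|V_z^Ty|\le\min\big(\nu(z),\sqrt s\,|z|\big),\qquad \mathbb E|G^Ty|^2=\mathbb E|V_h^Ty|^2\le a^2 .$$
Thus $|G^Ty|$ is a $\sqrt s$-Lipschitz function of $g$. Proposition 5.4(a) gives $\mathbb E\Theta_s\le C(a+s\sqrt{\log N})$, which proves (16) for $s\le\log N$.

For $s>\log N$ take the least $K$ with $2^K\ge s\log N$, so that $K\le C\log(2s)$. By Proposition 5.1 there are maps $\pi_k:B_2^n\to B_2^n$ with at most $2^{2^k}$ values, such that $\pi_0=0$ and $\nu(x-\pi_kx)\le Ca2^{-k/2}$. For $|z|\le2$, the variable $\|Gz\|_{(s)}$ has mean at most $C\sqrt{s\log N}$ and is $\nu(z)$-Lipschitz in $g$. Hence
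$$\mathbb E\sup_x\|G(\pi_kx-\pi_{k-1}x)\|_{(s)}\le C(\sqrt{s\log N}+a).$$
For $y\in\mathcal Y$, the variable $\sup_x\langle y,G(x-\pi_Kx)\rangle$ has mean at most $2a$ and is $Ca2^{-K/2}$-Lipschitz. Therefore $\mathbb E\sup_x\|G(x-\pi_Kx)\|_{(s)}\le Ca$. Adding these $K+1$ bounds proves (16).

Let $f_x$ and $f$ be the nonincreasing rearrangements on $(0,1)$ of the function $|t|$ under $\mu_{Gx}$ and under $\gamma$. Then
$$\mathcal D_p(G)\le\sup_{|x|=1}\|f_x-f\|_{L_p},\qquad \sup_{|x|=1}\|f_x-f\|_{L_2}\le\mathcal W(G).$$
Take $s=\lceil N/\log^{3p}N\rceil$ and $\alpha=s/N$. Splitting the $s$ largest coordinates into dyadic blocks and using (16), we get
$$\mathbb E\sup_x\|f_x\mathbf 1_{(0,\alpha)}\|_{L_p}\le N^{-1/p}\sum_{2^j\le s}2^{j/p-j/2}\,\mathbb E\Theta_{2^j}\le C_{p,r}\Big(\frac1{\log N}+\frac{\Lambda_r}{N^{1/p}}\Big)\to0 .$$
Clearly $\|f\mathbf 1_{(0,\alpha)}\|_{L_p}\to0$ as well.

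On $(\alpha,1)$ we have $|f_x-f|\le s^{-1/2}\Theta_s+f(\alpha)$. By (16), this bound has mean $O(\log^2N)$. Hölder's inequality yields
$$\mathbb E\sup_x\|(f_x-f)\mathbf 1_{(\alpha,1)}\|_{L_p}\le\big(\mathbb E\mathcal W(G)\big)^{2/p}\,O(\log^2N).$$
Finally, $\theta\le N^{-1/r}\Lambda_r=o(N^{1/p-1/r})$. By (1), $\mathbb E\mathcal W(G)$ decays like a power of $N$, so the right-hand side tends to zero. □

## 4 Proofs of Corollary 1.3 and Proposition 1.4

*Sufficiency in Corollary 1.3.* A Latin matrix has standard rows, and we may assume $m\le Nn$. Each $V_{e_j}$ is a zero-one matrix with at most one nonzero entry in every row and column, so $\|V_{e_j}\|\le1$. Proposition 5.4(d) gives $\Lambda^2\le Cn\log N$, and (i) follows from (1).

For (ii), fix $r\in(2,p)$. The diagonal entries of $V_hV_h^T$ equal $|h|^2$. Each off-diagonal entry has the form $\langle h,Qh\rangle$, where $Q$ is a partial permutation matrix with zero diagonal. Let $\beta$ be the largest absolute value of these entries. The Hanson–Wright inequality [1, Proposition 4.2] and a union bound give $\mathbb E\beta\le C(\sqrt{n\log N}+\log N)$.

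Any $s$ rows of $V_h$ form a matrix of norm at most $(|h|^2+s\beta)^{1/2}$. Since $\|w\|_r\le\|w\|_{(s)}+s^{1/r-1/2}|w|$,
$$\Lambda_r\le(n+s\,\mathbb E\beta)^{1/2}+Cs^{1/r-1/2}\sqrt{n\log N}.$$
With $s=\lceil(\log N)^{r/(r-2)}\rceil$ this gives $\Lambda_r\le C\sqrt n+C(\log N)^{C_r}=o(N^{1/p})$. Now apply Theorem 1.2. □

*Necessity in Corollary 1.3.* Suppose that $\mathcal D_p(T)\to0$ in probability, and let $Y=N^{-1/p}\|T\|_{\ell_2^n\to\ell_p^N}$. Then $Y\to\gamma_p$ in probability. By Proposition 5.4(b), $\mathbb EY^p\to\gamma_p^p$.

Let $p>2$, and take for $x$ the normalized first row of $T$. The rows with index greater than $n$ are independent of $x$, so $N\,\mathbb EY^p\ge n^{p/2}+(N-n)\gamma_p^p$. Hence $n^{p/2}/N\to0$.

Let $p\le2$, and suppose that $N/(n\log n)$ is bounded along a subsequence. Put $q=\lceil N/n\rceil+1$ and extend the generating sequence to $qn$ consecutive indices. Let $\bar g_j$ be the average of the $q$ variables whose indices are congruent to $j$ modulo $n$, and let $\bar T=[\bar g_{i-j}]$. Then $T-\bar T$ is independent of $\bar T$, and its rows have the law $N(0,(1-1/q)\mathrm{Id}_n)$.

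For $0<l<n/2$, the matrix $\bar T$ maps the unit vector $(\sqrt{2/n}\cos(2\pi lj/n))_{j\le n}$ to an $n$-periodic sinusoid with mean square $a_l^2$ and amplitude $\sqrt2a_l$. The variables $qa_l^2$ are independent standard exponentials. Let $x$ be the vector corresponding to the largest $a_l$, and call this value $a$. With probability tending to one, $a^2\ge t:=\log n/(2q)$. In each period at least a third of the coordinates of $\bar Tx$ have square at least $a^2/2$.

For $1/2\le s\le1$, the function $b\mapsto\int|b+\sqrt s\,u|^pd\gamma(u)$ is even and convex, and its second derivative is at least $c$ on $[-1,1]$. It is therefore at least $s\gamma_p^p+c\min(b^2,|b|)$. Conditioning on $\bar T$, we obtain for large $n$
$$\mathbb EY^p\ge(1-1/q)\gamma_p^p+c\min(t,\sqrt t).$$
Along our subsequence $t$ is bounded away from zero, and $q\min(t,\sqrt t)\to\infty$. This contradicts $\mathbb EY^p\to\gamma_p^p$. □

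*Proof of Proposition 1.4.* We use both parts of [1, Theorem 1.1]. For $N\ge n$ they state that
$$\mathbb E\|T\|\le C_qR(\sqrt N+\sqrt{n\log n}),$$
and that, if $N\ge C_{q,R,\delta}\,n\log n$, then with probability at least $1-\delta/2$,
$$\sqrt N/2\le|Tx|\le2\sqrt N\quad\text{for all unit }x. \tag{17}$$
In particular (17) gives the required upper bound.

Fix $\eta>0$ and put $q'=(q+2)/2$. By truncating and centering, write $X_i=X_i'+X_i''$, where $|X_i'|\le b=b(\eta,q,R)$ and $\|X_i''\|_{L_{q'}}\le\eta$. Let $T',T''$ be the corresponding Toeplitz matrices. Add to the $X_i''/\eta$ multiples of independent random signs so that the variances become one. The norm bound above and Jensen's inequality then give $\mathbb E\|T''\|\le C_q\eta\sqrt N$.

Let $G$ be the Gaussian Toeplitz matrix, and keep the notation $\Theta_s$ and $f$ of Section 3. Symmetrization, the contraction principle and comparison of Rademacher with Gaussian averages [15] give
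$$\mathbb E\Theta_s(T')\le Cb\,\mathbb E\Theta_s(G)\le Cb\sqrt N\big(\|f\mathbf 1_{(0,s/N)}\|_{L_2}+\mathbb E\mathcal W(G)\big).$$
Let $s=\lceil\alpha N\rceil$. Choose $\eta$ small, then $\alpha$ small, and then $C_{q,R,\delta}$ large. By (1) and $\Lambda^2\le Cn\log N$, we can ensure that $\mathbb E\Theta_s(T)\le\delta\sqrt N/8$.

With probability at least $1-\delta$, both (17) and $\Theta_s(T)\le\sqrt N/4$ hold. On this event, remove the $s$ largest coordinates of $Tx$, where $|x|=1$. The remaining ones have sum of squares at least $N/8$, and each is at most $1/(4\sqrt\alpha)$ in absolute value. Hence $\|Tx\|_1\ge\sqrt\alpha N/2$. □

## 5 Appendix

This section lists the known results used above. The first combines the dual Sudakov inequality [15, Section 3.3] with Talagrand's theorem on $2$-convex bodies ([20, Section 4.1], see also [22, Section 5.3]).

**Proposition 5.1.** *For every seminorm $\nu$ on $\mathbb R^n$ there is an increasing sequence of partitions $\mathcal A_k$ of the Euclidean ball $B_2^n$, with $\mathcal A_0=\{B_2^n\}$ and $\#\mathcal A_k\le2^{2^k}$, such that*
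$$\sup_{x\in B_2^n}\sum_{k\ge0}2^k\big(\mathrm{diam}_\nu\mathcal A_k(x)\big)^2\le C\,\mathbb E\nu(h)^2 .$$
*Here $\mathcal A_k(x)$ is the cell containing $x$.*

The second is a special case of Talagrand's transportation inequality [19], with the coupling constructed in its proof. The map is defined through conditional distribution functions, so it depends measurably on parameters.

**Proposition 5.2.** *Let $Y$ have density at most $e^H$ with respect to the standard Gaussian measure on a Euclidean space. Let $\tau$ be the increasing triangular map sending the law of $Y$ to that measure. Then $\mathbb E|Y-\tau(Y)|^2\le2H$. In particular $|\mathbb EY|^2\le2H$.*

The third compares $W_2$ with a negative Sobolev norm [14].

**Proposition 5.3.** *If a probability measure $\mu$ has density $1+\sum_{d\ge1}a_d\phi_d\in L_2(\gamma)$ with respect to $\gamma$, then $W_2(\mu,\gamma)^2\le4\sum_{d\ge1}a_d^2/d$.*

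The four parts of the last proposition follow from Gaussian concentration [15], hypercontractivity [8, Section 3.2], the Maurey–Pisier inequality [17] and the noncommutative Khintchine inequality [21, Chapter 4], respectively.

**Proposition 5.4.** *Let $g,g'$ be independent standard Gaussian vectors.*

*(a) If $F_1,\dots,F_M$ are $b$-Lipschitz, then $\mathbb E\max_iF_i(g)\le\max_i\mathbb EF_i(g)+b\sqrt{2\log M}$.*

*(b) If $F$ is a polynomial of degree at most two with values in a normed space, then for $q<\infty$ the $L_q$ norm of $\|F(g)\|$ is at most $C_q$ times its $(1-c)$-quantile, and at most $C_q\mathbb E\|F(g)\|$.*

*(c) If $F$ is a polynomial with values in a normed space, then $\mathbb E\|F(g)-\mathbb EF(g)\|\le\frac\pi2\,\mathbb E\|DF(g)g'\|$.*

*(d) If $Q_1,\dots,Q_n$ are $N\times m$ matrices of norm at most one, then $\mathbb E\|\sum_jg_jQ_j\|^2\le Cn\log(N+m)$.*
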